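# Limits of Low-rank Inference under Cross-sectionally Dependent Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Kwon (2021) obtain normal inference for a rank-$K$ matrix whose observation indicators are dependent across units. They assume weak correlation, clusters of size $\vartheta$ and sub-Gaussianity together, and require $\vartheta K^{7/2}=o(\sqrt{N/\log N})$. We determine how far each of the three restrictions reaches. We study one entry of an incoherent, well-conditioned $N\times T$ matrix of exact rank $K\le N^{1-\kappa}$, for fixed $\kappa>0$. We take $T\asymp N$, signal and noise of constant mean square, observation probabilities bounded below, and missing patterns that are i.i.d. over time.

Under weak correlation alone, the minimax rate in probability is $\sqrt{K/N}+K^{3/2}/N$, and a normal limit with the oracle variance is attainable if and only if $K=o(\sqrt N)$. The obstruction is an example with pairwise independent indicators. When $K$ and $\vartheta$ are powers of $N$, we find the exact attainable region for every combination of the three restrictions. The results also apply to individual treatment effects.

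## 1 Introduction

We study the panel model

$$z_{it}=M_{it}+\varepsilon_{it},\qquad \operatorname{rank}(M)=K,\qquad z_{it}\text{ is observed only if }\omega_{it}=1, \tag{1.1}$$

with $N$ units and $T\asymp N$ periods. The object of interest is a single entry of $M$.

Much of the inferential theory for (1.1), such as Chen et al. (2019) and Xia and Yuan (2021), assumes independent sampling. The entrywise theorem of Chen et al. (2019) requires $K^3\log^3N\lesssim N$. Building on Chernozhukov et al. (2021), Choi and Kwon (2021) allow the indicators within a period to be dependent. They restrict this dependence in three ways: the covariances are summable, the units form independent clusters of size at most $\vartheta$, and the indicator vector is sub-Gaussian. For one entry, their Assumption 3.3(ii) reads

$$\vartheta K^{7/2}=o\big(\sqrt{N/\log N}\big). \tag{1.2}$$

The later version, Choi, Kwon and Liao (2023), has a power of $K$ of at least four. These sufficient conditions leave open what dependence really costs, and which of the three restrictions are needed.

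Our first contribution is an example showing that dependence has a polynomial cost even when all correlations vanish. Its indicators are pairwise independent fair coins. Once $K\gtrsim\sqrt N$, no estimator has a normal limit with the usual variance uniformly over the model. Once $K\gtrsim N^{2/3}$, no estimator is uniformly consistent.

Our second contribution is to show that the example is the worst case. Under summable covariances, and for $K\le N^{1-\kappa}$, a two-step estimator attains the lower bound $\sqrt{K/N}+K^{3/2}/N$ with no logarithmic loss. A higher-order estimator shows that small clusters and sub-Gaussianity each remove the obstruction. With $K=\lceil N^\mu\rceil$, $\mu<1$, and $\vartheta=\lceil N^\nu\rceil$, the outcome is as follows.

| Restriction on dependence | Normal limit with the oracle variance is attainable |
|---|---|
| Summable covariances | if and only if $\mu<1/2$ |
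| Clusters | if and only if $\mu+\nu<1$ |
| Both of the above | if and only if $\mu<1/2$ or $\mu+\nu<1$ |
| Sub-Gaussianity, with or without the others | for every $\mu<1$ |

In comparison, (1.2) asks for $7\mu/2+\nu<1/2$ under all three restrictions. The table is proved for incoherent, well-conditioned matrices of exact rank, with signal and noise of constant mean square. The observation probabilities are unknown, heterogeneous and bounded below, and the pattern is i.i.d. over time. Choi and Kwon also cover group averages and sieve errors, and they avoid sample splitting. Our upper bounds do none of these.

Several ingredients come from earlier work. Hiding a block of an incoherent matrix is the obstruction of Candès and Tao (2010). Our indicators use the limited-independence construction of Alon, Babai and Itai (1986). The closest result on limited independence is Doron et al. (2020), who give upper and lower bounds for spectral sparsification of graphs under $q$-wise independent sampling. We borrow their trace argument, although their problem has no unknown matrix to estimate. The term $\sqrt{K/N}$ in the lower bound is standard (Xi, Yu and Chen, 2024).

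For the upper bounds, using a fresh sample at each iteration is a familiar device (Jain, Netrapalli and Sanghavi, 2013). So is higher-order bias removal by sample splitting (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Noiseless recovery at nearly linear rank is known under independent sampling (Chen, 2015; Cai, Lu and You, 2026). To our knowledge, the rate $K^{3/2}/N$ and the boundaries in the table are new.

Section 2 describes the estimators, Section 3 states the results, Section 4 applies them to treatment effects, and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Also, $\langle A,B\rangle=\operatorname{tr}(A'B)$, $e_j$ is a coordinate vector, and "w.p.a.1" means with probability approaching one. Limits are taken along arbitrary sequences of admissible models, so all upper bounds are uniform.

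## 2 Model and Estimation

Let the target be $M_{11}$. Write the compact singular value decomposition as $M=UDV'$, where $U$ and $V$ have rows $u_i'$ and $v_t'$. Let $M_t,z_t,\varepsilon_t,\omega_t$ denote columns. Put

$$p_i=\mathbb E\omega_{it},\qquad \Pi=\operatorname{diag}(p_i),\qquad \Omega_t=\operatorname{diag}(\omega_t),\qquad \Sigma=\operatorname{Cov}(\omega_t).$$

With $\sigma^2=\operatorname{Var}(\varepsilon_{it})$, the oracle variance is

$$\mathcal V=\sigma^2\left\{u_1'(U'\Pi U)^{-1}u_1+\|v_1\|^2/p_1\right\}.$$

This is the variance in Theorem 3.1 of Choi and Kwon (2021) for one entry, with the indicators replaced by their means.

We say that **oracle inference is possible** on a class of models if some estimator satisfies

$$\mathcal V^{-1/2}(\widehat M_{11}-M_{11})\xrightarrow{D}\mathcal N(0,1) \tag{2.1}$$

along every sequence from the class. Estimators may be randomized and may use $K$.

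### 2.1 Initial estimation

Assign the periods $2,\dots,T$ independently to a fixed number of folds, choosing fold $S$ with probability $\gamma_S$. There is a pilot fold $S_0$, with probability $\gamma$, and a main fold $S_1$. If a step below is undefined, the estimator is set to zero.

**Algorithm 1** Pilot estimates.

**Step 1** Let $\hat p_i=|S_0|^{-1}\sum_{s\in S_0}\omega_{is}$ and $\widehat\Pi=\operatorname{diag}(\hat p_i)$.

**Step 2** Form the matrix with columns $\Omega_sz_s$, $s\in S_0$, and set its first row to zero. Call the result $Y$, and let $\widehat U$ hold its $K$ leading left singular vectors.

**Step 3** Set
$$Q=\widehat\Pi^{-1}\widehat U(\widehat U'\widehat\Pi^{-1}\widehat U)^{-1/2},\qquad \Xi=\widehat\Pi^{-1}-QQ',\qquad \widehat H=\gamma^{-1}Q'YY'Q.$$

By construction, $Q'\widehat\Pi Q=I$, $Q'\widehat\Pi\Xi=0$ and $Q'e_1=0$.

### 2.2 Estimation procedure

The first estimator is a variant of two-step least squares, and uses only $S_0$ and $S_1$. It avoids inverting the Gram matrix of a period, which can be singular under dependence.

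**Algorithm 2** Two-step estimator.

**Step 1** For $s\in S_1$, let $\hat f_s=Q'\Omega_sz_s$.

**Step 2** With $\bar\Omega=|S_1|^{-1}\sum_{s\in S_1}\Omega_s$, let $\hat f_1=\{I+Q'(\bar\Omega-\Omega_1)Q\}Q'\Omega_1z_1$.

**Step 3** With $\widehat A=\sum_{s\in S_1}\omega_{1s}\hat f_s\hat f_s'$, let $\hat b=\widehat A^{-1}\sum_{s\in S_1}\omega_{1s}\hat f_sz_{1s}$. Return $\widehat M_{11}=\hat b'\hat f_1$.

### 2.3 Debiasing strategy

To go beyond $K\asymp\sqrt N$, we residualize each period repeatedly, using independent estimates of the loadings. Given $N\times K$ matrices $B_0,\dots,B_m$ and a fold $S$, define

$$R_s=(I-B_mQ'\Omega_s)\cdots(I-B_1Q'\Omega_s),$$

$$B^+=B_1+\Xi\sum_{s\in S}\Omega_sR_sz_sz_s'\Omega_sB_0(\gamma_S\widehat H)^{-1}. \tag{2.2}$$

Since $\Omega_sR_s=\Omega_sR_s\Omega_s$ and $I-R_s=(I-R_s)\Omega_s$, only observed outcomes enter (2.2) and the estimator below.

**Algorithm 3** Estimator of order $m$.

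**Step 1** The estimate of level zero is $Q$. An estimate of level $\ell$ applies (2.2), on a new fold, to $m+1$ estimates of level $\ell-1$ built from disjoint folds.

**Step 2** Build $m$ estimates $B_1,\dots,B_m$ of level $m+1$ from disjoint folds, using $S_1$ for the last update of $B_1$. The total number $n_f$ of folds depends only on $m$. Every fold other than $S_1$ has probability $\gamma=1/(n_f\log N)$.

**Step 3** Form $R_1$ from these estimates, and return $\widehat M_{11}=e_1'(I-R_1)z_1$.

In the expansion of (2.2), the error of each input is multiplied by a small coefficient that is independent of it. Each update therefore reduces the error of every linear functional by a power of $N$, until the noise level is reached. The number $n_f$ is very large, so Algorithm 3 is meant to establish attainability and is not a practical proposal.

## 3 Asymptotic Results

Fix $C_0\ge2$ and $\kappa\in(0,1)$. Implicit constants may depend on both.

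**Assumption 3.1** (Low-rank matrix). *We have $N/C_0\le T\le C_0N$ and $1\le K<\min\{N,T\}$. With $\psi=\sqrt{NT/K}$, the $K$ nonzero singular values of $M$ lie in $[\psi/C_0,C_0\psi]$. Moreover,*

$$\|U\|_{2,\infty}^2\le\frac{C_0K}{N},\qquad \|V\|_{2,\infty}^2\le\frac{C_0K}{T},\qquad \|u_1\|^2+\|v_1\|^2\ge\frac{K}{C_0N}.$$

This is the scaling of Choi and Kwon: $\|M\|_F^2\asymp NT$, and $M=\beta F'$ with $\|\beta_i\|^2\lesssim K$ and $\|F_t\|\lesssim1$. We omit their eigengap condition and their constant lower bound on the eigenvalues of $F'F/T$. Read literally, those conditions would keep $K$ bounded.

**Assumption 3.2** (Noise and missing pattern). *(i) The $\varepsilon_{it}$ are i.i.d. and independent of the pattern. They have mean zero and variance $\sigma^2\in[1/C_0,C_0]$, and $\mathbb Ee^{x\varepsilon_{it}}\le e^{C_0x^2}$ for all $x$. (ii) The vectors $\omega_1,\dots,\omega_T$ are i.i.d., with $p_i\ge1/C_0$.*

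Under these assumptions, $\mathcal V\asymp K/N$. We compare four restrictions on the law of $\omega_t$. The first three are those of Choi and Kwon.

- **(Cov)** $\max_i\sum_j|\Sigma_{ij}|\le C_0$.
- **(Clu$_\vartheta$)** The coordinates split into mutually independent clusters of size at most $\vartheta$.
- **(Sub)** $\mathbb E\exp\{x'(\omega_t-\mathbb E\omega_t)\}\le\exp(C_0\|x\|^2)$ for all $x\in\mathbb R^N$.
- **(Ind$_q$)** Any $q$ coordinates are independent.

Assumptions 3.1 and 3.2 are maintained throughout. We begin with the example.

**Theorem 3.1** (Lower bound). *Let $n=\lfloor(N-1)/K\rfloor$, let $q\ge2$ be even, and put $\rho=(K/(2N))^{q/2}$. There is a missing pattern with $p_i=1/2$ that satisfies (Ind$_q$), (Cov) and (Clu$_n$) and has the following property. For every integer $1\le L\le K$, every $0<h\le\sqrt{K/L}$ and every estimator, some admissible $M$ with $\max_{i,t}|M_{it}|\le8\max\{1,h\}$ satisfies*

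$$P\left(|\widehat M_{11}-M_{11}|\ge\frac h{\sqrt L}\right)\ge\frac3{16}\left(1-e^{-L\rho}\right). \tag{3.1}$$

*This holds for every noise law, and also without noise. The same bound holds with $\rho=1/2$ for a pattern satisfying (Clu$_n$), and with $\rho=2^{-n}$ for independent indicators.*

**Corollary 3.2.** *Let $r_N=\sqrt{K/N}+K^{3/2}/N$.*

*(i) Under (Ind$_2$), and hence under (Cov),*
$$\inf_{\widehat M_{11}}\ \sup\ P\big(|\widehat M_{11}-M_{11}|\ge r_N/6\big)\ge0.07.$$

*(ii) For fixed even $q$, oracle inference is impossible under (Ind$_q$) and (Clu$_n$) together if $K\gtrsim N^{1-1/q}$. For $q=2$ and $K=o(N)$, this remains true when $|M_{it}|\le8$ for all $i,t$.*

*(iii) Under (Clu$_\vartheta$) with $\vartheta\ge N/K$, no estimator is uniformly consistent, even when $|M_{it}|\le8$ for all $i,t$.*

*(iv) With independent indicators, oracle inference is impossible if $K\ge2N/\log_2N$.*

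The next theorem matches part (i).

**Theorem 3.3** (Summable covariances). *Suppose (Cov) holds and $K\le N^{1-\kappa}$. Run Algorithm 2 with $\gamma=\min\{1/2,\max(K/\sqrt N,1/\log N)\}$. Then*

$$\widehat M_{11}-M_{11}=O_p\left(\sqrt{\frac KN}+\frac{K^{3/2}}N\right).$$

*If $K=o(\sqrt N)$, then (2.1) holds.*

Thus, under (Cov), oracle inference is possible if and only if $K=o(\sqrt N)$. Uniformly consistent estimation is possible if and only if $K=o(N^{2/3})$.

**Theorem 3.4** (Other restrictions). *Let $m=\lceil8/\kappa\rceil$. Algorithm 3 satisfies (2.1) in each of the following cases:*

*(i) (Clu$_\vartheta$) holds and $\vartheta K\le N^{1-\kappa}$;*

*(ii) (Sub) holds and $K\le N^{1-\kappa}$;*

*(iii) (Ind$_{2m}$) holds and $K\le N^{1-\kappa}$.*

Neither algorithm needs to know the clusters, the $p_i$ or $\sigma$. The variance can be estimated as well.

**Theorem 3.5** (Feasible CLT). *Run Algorithm 2 with $\gamma=1/\log N$. Let $\hat\sigma^2$ be the mean squared residual of its Step 3 regression over the observed periods, and set*
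$$\widehat{\mathcal V}=\hat\sigma^2\big(\|\hat b\|^2+\hat f_1'\widehat A^{-1}\hat f_1\big).$$
*Under the hypotheses of Theorem 3.3 or 3.4, $\widehat{\mathcal V}/\mathcal V\to1$ in probability.*

**Corollary 3.6** (Exact regions). *Let $K=\lceil N^\mu\rceil$ and $\vartheta=\lceil N^\nu\rceil$, with $0\le\mu<1$ and $0\le\nu\le1$. Oracle inference is possible exactly in the regions given in the table of Section 1. The regions do not change if we also require $|M_{it}|\le8$ for all $i,t$.*

**Remark 1.** In the example, the researcher can see when a cluster is entirely missing, and could report a wider interval in those samples. What Corollary 3.2 rules out is the limit (2.1) and any rate faster than $r_N$.

## 4 Application

Let $\Upsilon_{it}$ be a treatment indicator, and suppose that we observe $M^{(\Upsilon_{it})}_{it}+\varepsilon_{it}$. The individual treatment effect is $\Gamma_{11}=M^{(1)}_{11}-M^{(0)}_{11}$. The two arms have missing patterns $\Upsilon$ and $1-\Upsilon$. Let $\widehat\Gamma_{11}$ be the difference of the estimators computed in the two arms.

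**Corollary 4.1.** *Suppose both arms satisfy Assumptions 3.1 and 3.2. If $K$ and the law of $\Upsilon$ meet the conditions for (2.1) in Theorem 3.3 or 3.4, then*

$$\big(\widehat{\mathcal V}^{(0)}+\widehat{\mathcal V}^{(1)}\big)^{-1/2}\big(\widehat\Gamma_{11}-\Gamma_{11}\big)\xrightarrow{D}\mathcal N(0,1).$$

*Conversely, if $\Upsilon$ follows a pattern from Theorem 3.1, then (3.1) holds with $\Gamma_{11}$ in place of $M_{11}$, even when the arms have common and known loadings.*

Two randomized designs can therefore have the same marginal and pairwise assignment probabilities and yet differ sharply. At $K=\lceil N^{3/4}\rceil$, independent coin flips permit normal inference at rate $N^{-1/8}$. The pairwise independent design of Theorem 3.1 permits no uniformly consistent estimator.

## 5 Conclusion

For one entry under Assumptions 3.1 and 3.2, and in powers of $N$, condition (1.2) can be relaxed to the regions in Corollary 3.6 and no further. Summable covariances suffice up to rank $\sqrt N$, while larger ranks require control of higher-order dependence.

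Two questions remain open. For even $q>16$, the critical exponent of $K$ under (Ind$_q$) lies between $1-16/q$ and $1-1/q$, but we know its exact value only for $q=2$. We also do not know how much of these regions the original estimator of Choi and Kwon covers.

## Appendix A. Proofs of the lower bounds

### Proof of Theorem 3.1

*The pattern.* Choose disjoint clusters $\mathcal C_1,\dots,\mathcal C_K\subset\{2,\dots,N\}$ of size $n$. Take $d$ with $n<2^d\le2n$. Label the units of a cluster by distinct nonzero elements $\lambda_j$ of the field $\mathbb F_{2^d}$, and put
$$x_j=(\lambda_j,\lambda_j^3,\dots,\lambda_j^{q-1})\in\mathbb F_2^{dq/2}.$$

Any $q$ or fewer of these vectors are linearly independent. Indeed, suppose $\sum_{j\in J}x_j=0$ with $1\le|J|\le q$. Repeated squaring gives $\sum_{j\in J}\lambda_j^l=0$ for all $1\le l\le q$, which contradicts the invertibility of a Vandermonde matrix.

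Set $\omega_{jt}=x_j'\zeta\bmod2$, where $\zeta$ is uniform and is drawn independently for each cluster and period. Give all other units independent fair coins. This pattern satisfies (Ind$_q$), (Cov) and (Clu$_n$). A cluster is entirely missing in a given period with probability at least $P(\zeta=0)\ge(2n)^{-q/2}\ge\rho$.

For the other two patterns, use one fair coin per cluster, or one per unit. The corresponding probabilities are $1/2$ and $2^{-n}$.

*The matrices.* By Rudin (1959), there are signs $\varsigma_k$ with $|\sum_{k\le L}\varsigma_ke^{ik\theta}|\le5\sqrt L$ for all $L$ and $\theta$. Put
$$\beta_1=L^{-1/2}\sum_{k\le L}\varsigma_ke_k,\qquad \beta_j=e_k\quad(j\in\mathcal C_k),$$
and let the other loadings be zero.

The Hartley vectors $o_l=(\cos(2\pi kl/K)+\sin(2\pi kl/K))_{k\le K}$ satisfy $\sum_{l\le K}o_lo_l'=KI$. Among $F_2,\dots,F_T$, use each $o_l$ exactly $n'=\lfloor(T-1)/K\rfloor$ times, and let the rest be zero. For $\xi\in\{-1,1\}^L$, put $F_1=h\sum_{k\le L}\varsigma_k\xi_ke_k$ and $M=\beta F'$. Then

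$$\beta'\beta=nI+\beta_1\beta_1',\qquad F'F=Kn'I+F_1F_1',\qquad M_{11}=\frac h{\sqrt L}\sum_{k\le L}\xi_k.$$

We have $\|\beta_1\|=1$, $\|F_1\|^2\le K$ and $N/(2K)\le n<n+1\le2N/K$. The same bounds hold for $n'$ with $T$ in place of $N$. Hence the singular values of $M$ lie in $[\psi/2,2\psi]$. Also, $\|u_j\|^2\le1/n$, $\|v_t\|^2\le1/n'$ and $\|u_1\|^2=1/(n+1)$. So Assumption 3.1 holds.

Let $\mathcal X=\{\xi:|\sum_k\xi_k|\le3\sqrt L\}$. For $\xi\in\mathcal X$, all entries of $M$ are bounded by $\max\{5\sqrt2,3h\}$.

*The hidden sign.* Draw $\xi$ uniformly from $\{-1,1\}^L$. With probability at least $(1-e^{-L\rho})/2$, we have $\omega_{11}=0$ and some $\mathcal C_k$ with $k\le L$ is entirely missing in period 1. Condition on such a pattern, and take the first such $k$.

The data do not depend on $\xi_k$, while reversing $\xi_k$ moves $M_{11}$ by $2h/\sqrt L$. Given everything else, the error is therefore at least $h/\sqrt L$ for at least one of the two signs. By Chebyshev's inequality, $|\sum_{l\ne k}\xi_l|\le2\sqrt L$ with probability at least $3/4$, and then both completions lie in $\mathcal X$.

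Hence the probability that $\xi\in\mathcal X$ and the error is at least $h/\sqrt L$ is at least $\frac3{16}(1-e^{-L\rho})$. Some fixed $\xi\in\mathcal X$ satisfies (3.1). ∎

### Proof of Corollary 3.2

(i) If $K\ge\sqrt N$, take $q=2$, $L=\lceil N/K\rceil\le K$ and $h=\sqrt{K/L}$. The error in (3.1) is at least $K^{3/2}/(2N)\ge r_N/4$. Its probability is at least $\frac3{16}(1-e^{-1/2})>0.07$.

If $K<\sqrt N$, take $L=1$, $h=1/(2\sqrt{n+1})$ and standard normal noise. The two matrices are at Frobenius distance one, so no test between them has both error probabilities below $P(\mathcal N(0,1)>1/2)>0.3$. Their targets are $\pm h$, and $h\ge r_N/6$.

(ii) and (iv). In both cases, $\rho\ge c/\sqrt N$ and $K\ge c\sqrt N$ for some $c>0$. For fixed $x\ge1/c$, take $L=\lfloor\sqrt N/x\rfloor$ and $h=\sqrt{K/L}$. Along some sequence of models,
$$\liminf P\big(|\widehat M_{11}-M_{11}|\ge x\sqrt{K/N}\big)\ge\tfrac3{16}(1-e^{-c/x}).$$
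Since $\mathcal V\lesssim K/N$, (2.1) would bound this by $2e^{-x^2/C}$. That is a contradiction for large $x$.

For bounded entries and $q=2$, take $h=1$ and $L=\lfloor N/(x^2K)\rfloor$. The lower bound becomes $\frac3{16}(1-e^{-1/(2x^2)})$, and the same contradiction follows.

(iii) Take $\rho=1/2$ and $L=h=1$. ∎

## Appendix B. Preliminary results

From here on, the hypotheses of Theorem 3.3 or 3.4 hold. Put
$$\eta=\sqrt{K/N},\qquad \delta=N^{-\kappa/4},\qquad \Lambda=\max\{1,\|\Sigma\|\},\qquad \psi_S=\sqrt{\gamma_S}\,\psi.$$

We have $\Lambda\le\vartheta$ under (Clu$_\vartheta$), and $\Lambda\lesssim1$ in the other cases. Every row and column of $M$ has norm $O(\sqrt N)$, and $\gamma_S\gtrsim1/\log N$. In addition,

$$\psi\asymp\sqrt N/\eta,\qquad \Lambda\eta^2\lesssim\delta^4,\qquad N(\Lambda+\log N)=o(\delta^2\psi_S^2). \tag{B.1}$$

For deterministic matrices $X$ and $Z$ with $N$ rows $X_j'$ and $Z_j'$, summing the variances of the entries gives

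$$\mathbb E\|X'(\Omega_s-\Pi)Z\|_F^2\le\Lambda\sum_j\|X_j\|^2\|Z_j\|^2. \tag{B.2}$$

We use two inequalities from Tropp (2012).

*Matrix Bernstein.* Let $Z$ be a sum of independent centered matrices of dimensions $O(N)$, each of norm at most $R$. Let $v=\max\{\|\mathbb EZZ'\|,\|\mathbb EZ'Z\|\}$. For any fixed $c$, we have $\|Z\|\lesssim\sqrt{v\log N}+R\log N$ outside an event of probability $N^{-c}$.

*Matrix Chernoff, applied after truncation.* If $x_s\in\mathbb R^N$ are independent and $\max_s\|x_s\|^2\lesssim N$ w.p.a.1, then w.p.a.1

$$\Big\|\sum_sx_sx_s'\Big\|\lesssim\Big\|\sum_s\mathbb Ex_sx_s'\Big\|+N\log N. \tag{B.3}$$

Let $W_s=\Omega_sz_s-\Pi M_s$. A subscript $S$ on $M$, $W$ or $V$ selects the periods in $S$. Since $\mathbb EW_sW_s'\preceq\Lambda\operatorname{diag}(M_s)^2+\sigma^2I$, (B.3) gives

$$\sum_s\mathbb EW_sW_s'\preceq C\Lambda NI,\qquad \|W_S\|^2\lesssim N(\Lambda+\log N)\quad\text{w.p.a.1}. \tag{B.4}$$

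For $\Pi_*\in\{\Pi,\widehat\Pi\}$, define
$$B=U(Q'\Pi_*U)^{-1},\qquad f_s=Q'\Pi_*M_s,\qquad H=\sum_{s\le T}f_sf_s',\qquad H_S=\sum_{s\in S}f_sf_s'.$$
Then $M_s=Bf_s$ and $f_s'H^{-1}f_1=v_s'v_1$. Write $b_j'$ for the rows of $B$, and put $a=Qb_1$ and $a^0=U(U'\Pi U)^{-1}u_1$. Matrix remainders are in operator norm unless stated otherwise.

**Lemma B.1.** *For either choice of $\Pi_*$, the following hold w.p.a.1.*

*(i) $\|\widehat\Pi-\Pi\|+\|B-Q\|\lesssim\delta$, $\|Q\|\lesssim1$, and $\|Q\|_{2,\infty}+\|B\|_{2,\infty}\lesssim\eta$.*

*(ii) $|S|\asymp\gamma_SN$ and $\max_s\|f_s\|\lesssim\sqrt N$. The eigenvalues of $H$ are of order $\psi^2$. Both $\widehat H$ and $H_S/\gamma_S$ equal $H+O(\delta\psi^2)$.*

*(iii) $\|a-a^0\|\lesssim\delta\eta$, and $\|b_1\|^2=u_1'(U'\Pi U)^{-1}u_1+O(\delta\eta^2)$.*

*Moreover, under (Cov) and with $\Pi_*=\Pi$, the vector $r=(B-Q)f_1$ satisfies*
$$\|r\|=O_p\big(\sqrt{(K+\log N)/\gamma}\big). \tag{B.5}$$

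*Proof.* The Hoeffding and matrix Bernstein inequalities give, w.p.a.1,
$$|S|\asymp\gamma_SN,\qquad \|V_S'V_S-\gamma_SI\|\le\gamma_S\delta,\qquad \|\widehat\Pi-\Pi\|\lesssim\sqrt{\log N/(\gamma N)}.$$

Write $Y=\Pi M_{S_0}+\widetilde W$, where $\widetilde W=(I-e_1e_1')W_{S_0}-p_1e_1e_1'M_{S_0}$. By (B.1) and (B.4), $\|\widetilde W\|^2\lesssim N(\Lambda+\log N)=o(\delta^2\psi_{S_0}^2)$. So the $K$ leading singular values of $Y$ are of order $\psi_{S_0}$.

Write $\widehat U=Y\widehat V\widehat D^{-1}$. The rows of $Y$ have norm $O(\sqrt{\gamma N})$ w.p.a.1, and hence $\|\widehat U\|_{2,\infty}\lesssim\eta$. The bounds on $\|Q\|$ and $\|Q\|_{2,\infty}$ follow.

The same representation gives $Q=UA+O(\delta)$ for some $A$ with $\|A\|\lesssim1$. From $Q'\widehat\Pi Q=I$, we obtain $(Q'\Pi_*U)A=I+O(\delta)$. Thus $(Q'\Pi_*U)^{-1}=A+O(\delta)$, which proves (i).

Part (ii) follows from $f_s=(Q'\Pi_*U)Dv_s$ and $Q'Y=Q'\Pi_*M_{S_0}+O(\delta\psi_{S_0})$. Part (iii) follows from $B'\Pi B=I+O(\delta)$ and $U(U'\Pi U)^{-1}U'=B(B'\Pi B)^{-1}B'$.

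For (B.5), use $\Xi\widehat U=0$ to write
$$r=\Xi(I-\widehat U\widehat U')\Pi M_1+(I-\widehat\Pi^{-1}\Pi)M_1.$$
The last term is $O_p(\sqrt{\log N/\gamma})$.

Let $y=V_{S_0}(V_{S_0}'V_{S_0})^{-1}v_1$, so that $M_1=M_{S_0}y$ and $\|y\|\lesssim\eta/\sqrt\gamma$. We can write $y=(Y-\widetilde W)'x$ with $\|x\|\lesssim\|y\|/\psi_{S_0}$. The $(K+1)$th singular value of $Y$ is at most $\|\widetilde W\|$. Since $\Pi M_1=YY'x-Y\widetilde W'x-\widetilde Wy$, we get
$$\|(I-\widehat U\widehat U')\Pi M_1\|\le2\|\widetilde W\|^2\|x\|+\|W_{S_0}y\|+|M_{11}|.$$

Under (Cov), the first term is $o_p(\sqrt N\|y\|)$. The second is $O_p(\sqrt N\|y\|)$, because the $W_s$ are independent and centered. The third is $O(\sqrt K)$. This proves (B.5). ∎

**Lemma B.2.** *Let*
$$\mathcal L=\sum_{j\ge2}\omega_{j1}a_j^0\varepsilon_{j1}+p_1^{-1}\sum_{s\ge2}\omega_{1s}(v_s'v_1)\varepsilon_{1s}.$$
*Then $\mathcal V^{-1/2}\mathcal L\xrightarrow{D}\mathcal N(0,1)$.*

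*Proof.* Each coefficient is $O(\eta^2)$, and their squares sum to $O(\eta^2)$. The variance of $\mathcal L$ given the pattern has mean $\mathcal V+O(\eta^4)$ and standard deviation $O(\sqrt\Lambda\eta^3)=o(\eta^2)$. Since $\mathcal V\asymp\eta^2$, Lyapunov's theorem applies conditionally on the pattern. ∎

In Appendices C and D, we condition on the folds and on the data in $S_0$, and work on the event in Lemma B.1(i)–(iii).

## Appendix C. Proofs of Theorems 3.3 and 3.5

Take $\Pi_*=\Pi$, and let $d_s=\hat f_s-f_s$. For $s\in S_1$, we have $d_s=Q'W_s$. Put
$$\alpha_s=b_1'd_s=a'W_s,\qquad w_s=\omega_{1s}\hat f_s'\widehat A^{-1}\hat f_1.$$
Since $z_{1s}=b_1'\hat f_s-\alpha_s+\varepsilon_{1s}$,

$$\widehat M_{11}-M_{11}=b_1'd_1+\sum_{s\in S_1}w_s\varepsilon_{1s}-\hat f_1'\widehat A^{-1}\sum_{s\in S_1}\omega_{1s}\hat f_s\alpha_s. \tag{C.1}$$

Let $G=Q'(\bar\Omega-\Omega_1)Q$ and $g=Q'(\Omega_1-\Pi)M_1$. Using $M_1=Qf_1+r$, we also have

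$$d_1=Q'(\bar\Omega-\Pi)Qf_1+Q'(\Omega_1-\Pi)r+Gg+(I+G)Q'\Omega_1\varepsilon_1. \tag{C.2}$$

By (B.2), $\|d_1\|=O_p(\delta\sqrt N)$. By (B.4), the matrix with columns $d_s$, $s\in S_1$, has norm $O_p(\delta\psi)$. Matrix Bernstein, applied to $\sum_s\omega_{1s}f_sf_s'$, then gives

$$\widehat A=p_1(1-\gamma)H+O_p(\delta\psi^2). \tag{C.3}$$

None of these facts uses (Cov).

### Proof of Theorem 3.3

*First term of (C.1).* We have $\|a\|\lesssim\eta$ and $\max_j|a_j|\lesssim\eta^2$. By (B.2), $\|Gb_1\|=O_p(\eta^2)$ and $\|g\|=O_p(\sqrt K)$. Multiply (C.2) by $b_1'$ and use (B.2) again, together with independence over $s$ for the first term. The four terms are, in order,
$$O_p(\eta^2),\qquad O_p(\eta^2\|r\|),\qquad O_p(\eta^2\sqrt K),\qquad a'\Omega_1\varepsilon_1+O_p(\eta^2).$$
By Lemma B.1(iii), $a'\Omega_1\varepsilon_1$ equals the first sum in $\mathcal L$ up to $O_p(\delta\eta)$.

*Second term.* Because $Q'e_1=0$, the weights $w_s$ are independent of $(\varepsilon_{1s})_{s\in S_1}$. By (C.3) and the bounds preceding it,
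$$\sum_{s\in S_1}(w_s-\omega_{1s}v_s'v_1/p_1)^2=O_p\big((\delta+\gamma)^2\eta^2\big).$$
The periods in $S_0$ contribute $O_p(\sqrt\gamma\,\eta)$ to $\mathcal L$, by an unconditional variance calculation. So this term equals the second sum in $\mathcal L$ up to $O_p((\delta+\sqrt\gamma)\eta)$.

*Third term.* We show that $\sum_s\omega_{1s}\hat f_s\alpha_s=O_p(N\eta)$. First, $\mathbb E\omega_{1s}\alpha_s=c'f_s$, where $c=\sum_j\Sigma_{1j}a_jb_j$. Under (Cov), $\|c\|\lesssim\eta^3$. By (B.4), the mean of the sum has norm at most
$$\|H_{S_1}c\|+\Big\|\sum_s\mathbb Ed_sd_s'\Big\|\,\|b_1\|\lesssim N\eta.$$

The summands are independent. By the Cauchy–Schwarz inequality given $\omega_s$, their total variance is at most
$$\sum_s\mathbb E\|\hat f_s\|^2\alpha_s^2\lesssim N\sum_s\left[\mathbb E\{a'(\Omega_s-\Pi)M_s\}^2+\|a\|^2\right]\lesssim N^2\eta^2.$$
Thus the third term is $O_p(\sqrt N\,\psi^{-2}N\eta)=O_p(\eta^2\sqrt K)$.

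Combining the three terms with (B.5) yields
$$\widehat M_{11}-M_{11}=\mathcal L+O_p\left(\eta\sqrt\gamma+\frac{\eta K}{\sqrt{N\gamma}}\right)+o_p(\eta).$$
Put $k=K/\sqrt N$. The choice of $\gamma$ gives $k/\sqrt\gamma\le\sqrt k+\sqrt2k$. The error is therefore $O_p(\eta(1+k))=O_p(r_N)$. If $k\to0$, then $\gamma\to0$, the remainder is $o_p(\eta)$, and Lemma B.2 applies. ∎

### Proof of Theorem 3.5

By (B.4), $\sum_s\alpha_s^2=O_p(\Lambda K)$. The regressors in Step 3 are independent of the $\varepsilon_{1s}$, so the projection of this noise on the regressors has norm $O_p(\sqrt K)$. Hence
$$\|\hat b-b_1\|=O_p(\sqrt{\Lambda K}/\psi)=o_p(\eta).$$

The residual vector differs from the observed noise vector by $O_p(\sqrt{\Lambda K})=o_p(\sqrt N)$, so $\hat\sigma^2/\sigma^2\to1$ in probability. By (C.3), $\hat f_1'\widehat A^{-1}\hat f_1=\|v_1\|^2/p_1+o_p(\eta^2)$. Lemma B.1(iii) completes the proof. ∎

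## Appendix D. Proofs of Theorem 3.4 and the remaining corollaries

Take $\Pi_*=\widehat\Pi$, so that $Q'\widehat\Pi B=I$. Put $E_s=I-Q'\Omega_sB$. Note that $\|E_s\|\lesssim1$ always, and that $\delta^m\le N^{-2}$.

**Lemma D.1.** $\mathbb E\|E_s\|^{2m}\lesssim\delta^{2m}$.

*Proof.* We have $E_s=-Z+O(\delta)$, where $Z=Q'(\Omega_s-\Pi)B$.

Under (Clu$_\vartheta$), $Z$ is a sum of independent cluster terms, each of norm $O(\vartheta\eta^2)=O(\delta^4)$. By (B.2), its variance parameter is $O(\delta^4)$. Matrix Bernstein gives $P(\|Z\|>\delta^{3/2})\le N^{-2m}$ for large $N$.

Under (Sub), write $\|Z\|=\sup_{y\in\mathcal Y}y'(\omega_s-\mathbb E\omega_s)$. Here $\mathcal Y$ consists of the entrywise products $(Qx)\circ(B\tilde x)$ with unit vectors $x,\tilde x$, and its radius is $O(\eta)$. Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) states that, with probability at least $1-2e^{-u^2}$, this supremum is at most
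$$C\Big\{\mathbb E\sup_{y\in\mathcal Y}y'\mathsf g+u\sup_{y\in\mathcal Y}\|y\|\Big\},\qquad \mathsf g\sim\mathcal N(0,I_N).$$
The expectation equals $\mathbb E\|Q'\operatorname{diag}(\mathsf g)B\|$. This Gaussian matrix series has variance parameter $O(\eta^2)$, so its expected norm is $O(\eta\sqrt{\log N})$ (Tropp, 2012). The same tail bound follows.

In both cases, $\mathbb E\|Z\|^{2m}\lesssim\delta^{3m}$.

Under (Ind$_{2m}$), $\operatorname{tr}\{(Z'Z)^m\}$ is a polynomial of degree at most $2m$ in the indicators. Its mean is therefore the same as under independence, which is the case $\vartheta=1$ above. Hence $\mathbb E\|Z\|^{2m}\lesssim K\delta^{3m}\le\delta^{2m}$. ∎

For a random $N\times K$ matrix $\Delta$, define
$$\tau(\Delta)=\sup_{\|A\|_F=1}\big(\mathbb E\langle A,\Delta\rangle^2\big)^{1/2}.$$
This norm includes both bias and variance. If $A$ is random and independent of $\Delta$, then

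$$\mathbb E\langle A,\Delta\rangle^2\le\tau(\Delta)^2\,\mathbb E\|A\|_F^2. \tag{D.1}$$

**Lemma D.2.** *Let $\Delta_k=B_k-B$, $0\le k\le m$, be independent of one another and of the data in $S$. Suppose $Q'\widehat\Pi\Delta_k=0$ and $\|\Delta_k\|\le C_1\delta$ almost surely, and $\tau(\Delta_k)\le\bar\tau$. Let $\Delta^+=B^+-B$ and*
$$\mathcal Z_S=\Xi\sum_{s\in S}\Omega_s\varepsilon_sf_s'H_S^{-1}.$$
*Then, with constants depending on $C_1$,*

*(i) $\|\Delta^+\|\lesssim\delta$ w.p.a.1;*

*(ii) $\tau(\mathcal Z_S)\lesssim1/\psi_S$, and $\tau(\Delta^+-\mathcal Z_S)\lesssim\delta(\bar\tau+1/\psi_S)$.*

*Proof.* Define
$$R_{sk}=(I-B_mQ'\Omega_s)\cdots(I-B_{k+1}Q'\Omega_s),\qquad \Psi_{sk}=(I-E_s)E_s^{k-1},$$
so that $R_{s0}=R_s$ and $R_{sm}=I$. These matrices have bounded norms. The identity $(I-B_kQ'\Omega_s)B=BE_s-\Delta_k(I-E_s)$ telescopes to

$$R_sB=BE_s^m-\sum_{k=1}^mR_{sk}\Delta_k\Psi_{sk}. \tag{D.2}$$

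Neither $R_{sk}$ nor $\Psi_{sk}$ depends on $\Delta_k$. Let $\mathbb E_*$ denote expectation given $\Delta_0,\dots,\Delta_m$. By (D.2), $\mathbb E_*\|R_sB\|^2\lesssim\delta^2$. Put $\Theta=(\gamma_S\widehat H)^{-1}=H_S^{-1}+O(\delta\psi_S^{-2})$.

The $\omega_s$ are identically distributed. Hence, for any matrix $\Phi_s$ that is a common function of $\omega_s$ and the $\Delta_k$,

$$\sum_{s\in S}\mathbb E_*\|\Phi_sf_s\|^2\le\|H_S\|\,\mathbb E_*\|\Phi_s\|_F^2. \tag{D.3}$$

(i) Let $x_s=\Omega_sR_sz_s$. Identical distribution also gives
$$\Big\|\sum_s\mathbb E_*x_sx_s'\Big\|\lesssim\|H_S\|\,\mathbb E_*\|R_sB\|^2+N\lesssim\delta^2\psi_S^2.$$
By (B.3), the matrix with columns $x_s$ has norm $O(\delta\psi_S)$ w.p.a.1. By (B.4), the matrix with columns $\Omega_sz_s$ has norm $O(\psi_S)$. Substituting in (2.2) proves (i).

(ii) Fix $A$ with $\|A\|_F=1$. The first claim follows from
$$\mathbb E\langle A,\mathcal Z_S\rangle^2\le\sigma^2\sum_s\|\Xi AH_S^{-1}f_s\|^2\lesssim\psi_S^{-2}.$$

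For the second, put $\Phi_{sk}=R_{sk}'\Omega_s\Xi A\Theta B_0'\Omega_sB$. Since $Q'\widehat\Pi\Xi=0$ and $B_l=Q+O(\delta)$, (B.2) gives $\mathbb E_*\|B_l'\Omega_s\Xi A\|_F^2\lesssim\delta^2$ for every $l$. Telescoping the product $R_{sk}'$ then gives $\mathbb E_*\|(R_{sk}'-I)\Omega_s\Xi A\|_F^2\lesssim\delta^2$. Also, $B_0'\Omega_sB=I-E_s+O(\delta)$. Therefore, for $0\le k\le m$,

$$\|\Phi_{sk}\|_F\lesssim\psi_S^{-2},\qquad \mathbb E_*\|\Phi_{sk}-\Omega_s\Xi AH_S^{-1}\|_F^2\lesssim\delta^2\psi_S^{-4}. \tag{D.4}$$

Now split $z_sz_s'$ in (2.2) into four parts.

*The part $M_sM_s'$, together with $\Delta_1$.* Let $A_k=\sum_s\Phi_{sk}f_sf_s'\Psi_{sk}'$, which is independent of $\Delta_k$. By (D.2) and $\Xi\widehat\Pi\Delta_1=\Delta_1$, the contribution to $\langle A,\Delta^+\rangle$ is

$$\langle\widehat\Pi\Xi A-A_1,\Delta_1\rangle-\sum_{k\ge2}\langle A_k,\Delta_k\rangle+O\Big(N\psi_S^{-2}\sum_s\|E_s\|^m\Big). \tag{D.5}$$

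By identical distribution, (D.4) and Lemma D.1,
$$\mathbb E_*A_k=\mathbb E_*[\Phi_{sk}H_S\Psi_{sk}']=\widehat\Pi\Xi A\,1\{k=1\}+O(\delta)$$
in Frobenius norm. Independence over $s$ and (D.3) give
$$\mathbb E_*\|A_k-\mathbb E_*A_k\|_F^2\lesssim N/\psi_S^2\lesssim\delta^2.$$
So, by (D.1), the inner products in (D.5) have $L^2$ norm $O(\delta\bar\tau)$. The last term has $L^2$ norm $O(K\delta^m)=O(\delta/\psi_S)$.

*The part $\varepsilon_sM_s'$.* After subtracting $\langle A,\mathcal Z_S\rangle$, its contribution is
$$\sum_s\varepsilon_s'(\Phi_{s0}-\Omega_s\Xi AH_S^{-1})f_s.$$
By (D.3) and (D.4), the second moment is $O(\delta^2/\psi_S^2)$.

*The part $M_s\varepsilon_s'$.* Its contribution is
$$\sum_s\varepsilon_s'(\Omega_sB_0\Theta A'\Xi\Omega_sR_sB)f_s.$$
The matrix in parentheses has mean squared Frobenius norm $O(\delta^2\psi_S^{-4})$. Hence (D.3) gives the same bound.

*The part $\varepsilon_s\varepsilon_s'$.* Its contribution is a sum of quadratic forms in the $\varepsilon_s$, whose matrices have Frobenius norm $O(\psi_S^{-2})$. Given the pattern and the $\Delta_k$, its variance is $O(|S|\psi_S^{-4})=O(\delta^2/\psi_S^2)$. Since $\Omega_sR_s\Omega_s=\Omega_sR_s$, its conditional mean is
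$$\sigma^2\sum_s\big\langle A,\ \Xi\Omega_s(R_s\Delta_0+R_sB)\Theta\big\rangle.$$
The matrix $R_s$ does not depend on $\Delta_0$. So (D.1) and (D.2) bound the $L^2$ norm of this mean by
$$C|S|\psi_S^{-2}(\bar\tau+\sqrt K\delta^m)\lesssim\delta(\bar\tau+1/\psi_S).$$

Adding the four bounds proves (ii). ∎

### Proof of Theorem 3.4

Every estimate in Algorithm 3 satisfies $Q'\widehat\Pi B_k=I$, because $Q'\widehat\Pi\Xi=0$. For the proof only, replace an estimate of level $\ell$ by $B$ whenever its distance from $B$ exceeds $c_\ell\delta$. This preserves independence and cannot increase $\tau$. There are finitely many updates. By Lemma D.2(i), the constants $c_\ell$ can therefore be chosen so that no replacement occurs w.p.a.1.

Let $\tau_\ell$ be the largest value of $\tau$ among the errors at level $\ell$. Lemma D.2(ii) gives
$$\tau_0\lesssim\sqrt K,\qquad \tau_\ell\lesssim\delta\tau_{\ell-1}+\sqrt{\log N}/\psi.$$
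Since $\delta^m\le N^{-2}$, both $\tau_m$ and $\tau_{m+1}$ are $O(\sqrt{\log N}/\psi)$.

Now let $\Delta_1,\dots,\Delta_m$ be the errors of the final estimates. They are independent of period 1, and
$$\widehat M_{11}-M_{11}=-e_1'R_1Bf_1+e_1'(I-R_1)\varepsilon_1.$$

*Signal term.* By (D.2), it equals
$$\sum_k\langle R_{1k}'e_1f_1'\Psi_{1k}',\Delta_k\rangle-b_1'E_1^mf_1.$$
Since $Q'e_1=0$, we have $\|B_l'e_1\|\lesssim\delta$, and so $R_{1k}'e_1=e_1+O(\delta)$. The coefficient of $\Delta_k$ is thus $e_1f_1'1\{k=1\}$, up to a matrix with mean squared Frobenius norm $O(\delta^2N)$. By (D.1), the signal term is
$$e_1'\Delta_1f_1+O_p\big(\delta\eta\sqrt{\log N}+\sqrt K/N^2\big)=e_1'\Delta_1f_1+o_p(\eta).$$

Apply Lemma D.2(ii) to the last update of $B_1$, and use $\Xi e_1=e_1/\hat p_1$. This gives
$$e_1'\Delta_1f_1=\hat p_1^{-1}\sum_{s\in S_1}\omega_{1s}\varepsilon_{1s}f_s'H_{S_1}^{-1}f_1+o_p(\eta).$$
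Since $\gamma_{S_1}\to1$, this is the second sum in $\mathcal L$ up to $o_p(\eta)$.

*Noise term.* We have
$$I-R_1=\sum_{k=1}^mB_k(I-Q'\Omega_1B_{k-1})\cdots(I-Q'\Omega_1B_1)Q'\Omega_1.$$
Each factor in parentheses is $O_p(\delta)$. Also, $\mathbb E\|\Delta_k'e_1\|^2\le K\tau_{m+1}^2\lesssim\eta^4\log N$, so $B_k'e_1=b_1+o_p(\eta)$. Hence $(I-R_1)'e_1=\Omega_1a+o_p(\eta)$. This vector is independent of $\varepsilon_1$, so the noise term is the first sum in $\mathcal L$ up to $o_p(\eta)$.

Thus $\widehat M_{11}-M_{11}=\mathcal L+o_p(\eta)$, and Lemma B.2 completes the proof. ∎

### Proof of Corollary 3.6

The positive statements follow from Theorems 3.3 and 3.4 with $\kappa$ small enough. If $\mu+\nu\ge1$, then $\vartheta\ge N/K\ge n$, so (Clu$_n$) implies (Clu$_\vartheta$). The negative statements then follow from Corollary 3.2(ii), with $q=2$, and from Corollary 3.2(iii). Both hold with entries bounded by 8. ∎

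### Proof of Corollary 4.1

All four restrictions are invariant under $\omega_t\mapsto1-\omega_t$. So the error in arm $\iota$ is $\mathcal L^{(\iota)}+o_p(\eta)$. Given $\Upsilon$, the two linear terms involve disjoint sets of noise variables. The proof of Lemma B.2 therefore applies to their difference, and Theorem 3.5 handles the variances.

For the converse, take $M^{(1)}$ as in Theorem 3.1. Let $M^{(0)}$ have the same loadings and factors, except that $F_1=0$. The control outcomes do not depend on $\xi$, so the hidden-sign argument is unchanged. ∎
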